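# Necessary and Sufficient Penalty Growth for Primal-Dual Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual algorithm of Kouri and Surowiec minimizes $g+\Phi\circ G$ on a reflexive Banach space, where $g$ is weakly lower semicontinuous and $G$ is completely continuous into $L^2$. Their convergence theorem for approximate global subproblem solutions requires $\Phi$ to be finite, monotone and positively homogeneous. We treat every proper, lower semicontinuous, convex $\Phi$ that is not affine. For each such $\Phi$, we determine which nondecreasing penalty sequences $\{r_k\}$ make all weak accumulation points optimal, on all feasible and suitably coercive problems, when the subproblem errors vanish. If the domain of $\Phi$ is open, the condition is $r_k\to\infty$. Otherwise, it is $r_0+\dots+r_k=O(r_k)$. When the condition fails, the algorithm can fail on a problem in one variable, even with exact subproblem solutions. We also find the exact worst-case error for each Lipschitz $\Phi$ under bounded penalties. For semialgebraic problems and exact subproblem solutions, the threshold is superpolynomial growth.

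**Keywords** Risk-Averse Optimization, Convex Risk Measures, Method of Multipliers, Global Optimization

**Mathematics Subject Classification (2010)** 49M29, 65K10, 90C15, 90C26

## 1 Introduction.

Many models of decision making under uncertainty lead to the problem

$$\min_{x\in\mathcal X_{\rm ad}}\{J(x):=g(x)+\Phi(G(x))\},\tag{P}$$

where $g(x)$ is a deterministic cost, $G(x)$ is a random cost, and the convex functional $\Phi$ quantifies risk. Kouri and Surowiec [15] solve (P) by a method of multipliers in which $\Phi$ is replaced by a smooth epi-regularization [14]. Their Theorem 1 allows $g$ and $G$ to be nonconvex. If the penalty parameters tend to $r^\star$ and the subproblem errors tend to $\epsilon^\star$, it shows that weak accumulation points are $(K^2/r^\star+\epsilon^\star)$-optimal, where $K$ is the Lipschitz constant of $\Phi$.

That theorem assumes that $\Phi$ is finite, monotone and positively homogeneous, which confines the multipliers to a bounded set. It therefore excludes mean-variance models, the entropic and worst-case risk measures, and almost sure constraints. Relaxing the three assumptions is proposed as future work in [15, Sect. 8]. The recent RALES method [1] retains all three for its risk functional.

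For nonconvex constrained problems, the classical theory assumes bounded multipliers [3]. Later work obtains global optimality by safeguarding the multipliers or otherwise modifying the method [5,7,13,16,18]; see [8] for a general framework. The elastic safeguards of [4] allow unbounded multipliers $\lambda_k$, but enforce $\|\lambda_k\|^2/r_k\to0$ when $r_k\to\infty$. Without safeguards, stationarity holds under a regularity condition [6], and the method can fail when the subproblems are solved locally [12]. The estimate closest to our analysis is due to Grapiglia and Yuan [10], who bound unsafeguarded multipliers in order to obtain approximate KKT points. These works give sufficient conditions or individual counterexamples. We characterize the admissible penalty sequences for each $\Phi$ separately.

Our results hold under the assumptions of Section 2, for nondecreasing penalties and approximate global subproblem solutions.

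* For non-affine $\Phi$ and vanishing subproblem errors, the algorithm solves every problem if and only if either $r_0+\dots+r_k=O(r_k)$, or $\operatorname{dom}\Phi$ is open and $r_k\to\infty$ (Theorem 2). Monotonicity and homogeneity play no role. The main work is to show that the growth condition is necessary for *every* $\Phi$ whose domain is not open.
* For each non-affine Lipschitz $\Phi$ and bounded penalties, the exact worst-case error is $\epsilon^\star+D^2/(2r^\star)$, where $D$ is the diameter of $\operatorname{dom}\Phi^*$ (Theorem 1 and Proposition 1). In the setting of [15], $D^2/2\le K^2$.
* With exact subproblem solutions, all semialgebraic problems are solved if and only if $r_k$ grows faster than every power of $k$ (Theorem 3).

Section 2 states the assumptions, and Section 3 describes the algorithm. In Section 4, we prove the error bounds and the characterization. Section 5 applies them to risk measures, almost sure constraints and semialgebraic problems. Section 6 lists what remains open.

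## 2 Problem Formulation and Assumptions.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and $\mathcal Y:=L^2(\Omega,\mathcal F,\mathbb P)$, with inner product $\langle X,Y\rangle=\mathbb E[XY]$ and norm $\|\cdot\|$. We write $\Phi^*$ for the Fenchel conjugate of $\Phi$ and $J^\star$ for the optimal value of (P). The first two assumptions are those of [15].

**Assumption 1** *The space $\mathcal X$ is a reflexive Banach space, and $\mathcal X_{\rm ad}\subseteq\mathcal X$ is nonempty, closed and convex.*

**Assumption 2** *The function $g:\mathcal X\to\mathbb R$ is weakly lower semicontinuous, and $G:\mathcal X\to\mathcal Y$ maps weakly convergent sequences to strongly convergent ones, with the corresponding limits.*

**Assumption 3** *The functional $\Phi:\mathcal Y\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex.*

**Assumption 4** *We have $J^\star<\infty$, and for some $\theta_0\in\operatorname{dom}\Phi^*$ the function $g+\langle\theta_0,G(\cdot)\rangle$ has bounded lower level sets in $\mathcal X_{\rm ad}$.*

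Since $J\ge g+\langle\theta_0,G(\cdot)\rangle-\Phi^*(\theta_0)$, these assumptions imply that (P) has a solution.

*Remark 1* For a feasible problem, Assumption 4 holds if $\mathcal X_{\rm ad}$ is bounded. It also holds if $g$ is coercive, $\Phi$ is monotone and $G(x)\ge G_0$ a.s. for a fixed $G_0\in\mathcal Y$, because then $\theta_0\ge0$. These are the two cases in [15, Rem. 1].

## 3 The Primal-Dual Algorithm.

For $X,\lambda\in\mathcal Y$ and $r>0$, let

$$\widehat\Phi(X,\lambda,r):=\min_{u\in\mathcal Y}\Big\{\Phi(X-u)+\langle\lambda,u\rangle+\frac r2\|u\|^2\Big\}\tag{1}$$

and $L(x,\lambda,r):=g(x)+\widehat\Phi(G(x),\lambda,r)$. We use the following standard facts about Moreau envelopes [2, Chs. 12 and 14]. The function $\widehat\Phi(\cdot,\lambda,r)$ is continuous and at most $\Phi$, and $\widehat\Phi(X,0,r)\uparrow\Phi(X)$ as $r\uparrow\infty$. Moreover,

$$\widehat\Phi(X,\lambda,r)=\max_{\theta\in\mathcal Y}\Big\{\langle\theta,X\rangle-\Phi^*(\theta)-\frac1{2r}\|\theta-\lambda\|^2\Big\}.\tag{2}$$

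The unique maximizer in (2) is $\Lambda(X,\lambda,r)=\lambda+ru$, where $u$ is the unique minimizer in (1). Using $u+X'-X$ in the minimization for $X'$ gives

$$\widehat\Phi(X',\lambda,r)\le\widehat\Phi(X,\lambda,r)+\langle\Lambda(X,\lambda,r),X'-X\rangle+\frac r2\|X'-X\|^2.\tag{3}$$

For the functionals in [15], $\Lambda$ is the projection of $\lambda+rX$ onto $\partial\Phi(0)$, and the following method is their Algorithm 1.

> **Algorithm 1** Primal-Dual Risk Minimization
>
> **Initialize:** Given $\lambda_0\in\mathcal Y$, penalties $r_k>0$ and tolerances $\epsilon_k\ge0$.
>
> **For** $k=0,1,2,\dots$
> 1. Find $x_{k+1}\in\mathcal X_{\rm ad}$ with $L(x_{k+1},\lambda_k,r_k)\le\inf_{x\in\mathcal X_{\rm ad}}L(x,\lambda_k,r_k)+\epsilon_k$.
> 2. Set $\lambda_{k+1}=\Lambda(G(x_{k+1}),\lambda_k,r_k)$.
>
> **End For**

A *run* is any sequence generated in this way. It is *exact* if $\epsilon_k=0$ for all $k$. We set

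$$a_k:=\|\lambda_k\|,\qquad u_k:=\frac{\lambda_{k+1}-\lambda_k}{r_k},\qquad F_k:=g(x_{k+1})+\Phi(G(x_{k+1})-u_k).$$

Completing the square in (1) gives

$$L(x_{k+1},\lambda_k,r_k)=F_k+\frac{a_{k+1}^2-a_k^2}{2r_k}.\tag{4}$$

Step 1 therefore implies, for all $x\in\mathcal X_{\rm ad}$ and $u\in\mathcal Y$,

$$F_k+\frac{a_{k+1}^2}{2r_k}\le\epsilon_k+g(x)+\Phi(G(x)-u)+\frac{\|\lambda_k+r_ku\|^2}{2r_k}.\tag{5}$$

Taking $u=0$ and minimizing over $x$, we obtain

$$F_k-J^\star\le\epsilon_k+\frac{a_k^2-a_{k+1}^2}{2r_k}.\tag{6}$$

For nonlinear programs, this way of bounding the multipliers appears in the proof of [10, Lem. 2.5].

Next, suppose that $G(x_{k+1})=Y$ for $m\le k<N$. By (2), these iterations are proximal point steps for $f:=\Phi^*-\langle\cdot,Y\rangle$ (cf. [17]). Güler's estimate [11] then states that

$$f(\lambda_N)\le f(\theta)+\frac{\|\theta-\lambda_m\|^2}{2\sum_{k=m}^{N-1}r_k}\qquad\forall\,\theta\in\mathcal Y.\tag{7}$$

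We have $\inf f=-\Phi(Y)$. Hence, if $G(x_{k+1})=Y\in\operatorname{dom}\Phi$ for all large $k$ and $\sum_kr_k=\infty$, then

$$\Delta_k:=\Phi(Y)+\Phi^*(\lambda_k)-\langle\lambda_k,Y\rangle\to0,\qquad\widehat\Phi(Y,\lambda_k,r_k)\ge\Phi(Y)-\Delta_k,\tag{8}$$

where the inequality follows from (2) with $\theta=\lambda_k$.

Finally, for $\bar Y,\theta_0\in\mathcal Y$ and $c_0\in\mathbb R$, consider the invertible substitution

$$\begin{aligned}\tilde\Phi(X)&=\Phi(\bar Y+X)-\langle\theta_0,X\rangle-c_0,&\tilde G&=G-\bar Y,\\ \tilde g&=g+\langle\theta_0,\tilde G(\cdot)\rangle+c_0,&\tilde\lambda&=\lambda-\theta_0.\end{aligned}\tag{9}$$

It preserves Assumptions 1–3 and leaves $J$, $L$, $x_k$ and $u_k$ unchanged. Under Assumption 4, we may therefore suppose that $\Phi$ is bounded below and that $g$ has bounded lower level sets in $\mathcal X_{\rm ad}$. We then call (P) *normalized*. In a normalized problem, $g$ is bounded below on $\mathcal X_{\rm ad}$, so $\inf_kF_k>-\infty$.

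## 4 Convergence Analysis.

The growth of the penalties is measured by

$$\kappa:=\limsup_{k\to\infty}\frac{S_k}{r_k}\in[1,\infty],\qquad S_k:=r_0+\dots+r_k.$$

For $r_k=r_0\rho^k$ with $\rho>1$, we have $\kappa=\rho/(\rho-1)$. For polynomially growing penalties, and for $r_k=e^{\sqrt k}$, we have $\kappa=\infty$. If $\kappa<\infty$, then $r_k\ge cS_k\ge cr_0$ for some $c>0$. Thus $S_k\to\infty$, and hence $r_k\to\infty$.

### 4.1 Error Bounds.

**Lemma 1** *Let Assumptions 1–4 hold and let (P) be normalized. Suppose that $y_k\in\mathcal X_{\rm ad}$, that $w_k\to0$ in $\mathcal Y$, and that $H_k:=g(y_k)+\Phi(G(y_k)-w_k)$ is bounded above. Then $\{y_k\}$ is bounded, $\liminf H_k\ge J^\star$, and $J(y)\le\limsup H_k$ for every weak accumulation point $y$ of $\{y_k\}$.*

*Proof* Since $\Phi$ is bounded below, $g(y_k)$ is bounded above, so $\{y_k\}$ is bounded. If $y_{k_j}\rightharpoonup y$, then $y\in\mathcal X_{\rm ad}$ and $G(y_{k_j})-w_{k_j}\to G(y)$. Lower semicontinuity gives $J^\star\le J(y)\le\liminf_jH_{k_j}$. By reflexivity, this applies to a subsequence along which $H_k$ tends to its lower limit. □

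**Theorem 1** *Let Assumptions 1–3 hold. Consider a run with $\epsilon^\star:=\limsup\epsilon_k<\infty$ and $r^\star:=\liminf r_k>0$, and let $x^\star$ be any weak accumulation point of $\{x_k\}$.*

*(a) If $D:=\operatorname{diam}(\operatorname{dom}\Phi^*)<\infty$, then $J(x^\star)\le J^\star+\epsilon^\star+D^2/(2r^\star)$.*

*(b) Let Assumption 4 hold and let $r_k\uparrow\infty$. Suppose that some solution $\bar x$ of (P) satisfies $G(\bar x)\in\operatorname{int}\operatorname{dom}\Phi$, which is automatic if $\operatorname{dom}\Phi$ is open. Then $\{x_k\}$ is bounded and $J(x^\star)\le J^\star+\epsilon^\star$.*

*(c) If Assumption 4 holds and $\kappa<\infty$, then $\{x_k\}$ is bounded and $J(x^\star)\le J^\star+\kappa\epsilon^\star$.*

*Proof* (a) We follow the argument of [15]. For $k\ge1$, we have $\lambda_k\in\operatorname{dom}\Phi^*$. Therefore (2) gives $\Phi-D^2/(2r_k)\le\widehat\Phi(\cdot,\lambda_k,r_k)\le\Phi$, and so $J(x_{k+1})\le J^\star+\epsilon_k+D^2/(2r_k)$. The claim follows because $J$ is weakly sequentially lower semicontinuous.

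(b) Normalize (P). Since $\Phi$ is locally Lipschitz on the interior of its domain, there are $\rho,B>0$ with $\Phi(G(\bar x)-u)\le\Phi(G(\bar x))+B\|u\|$ for $\|u\|\le\rho$. Let $b_k:=a_k/r_k$. In (5), take $x=\bar x$ and let $u$ have length $\min\{b_k,\rho\}$ and direction opposite to $\lambda_k$. This gives

$$F_k+\frac{a_{k+1}^2}{2r_k}\le\epsilon_k+J^\star+B\min\{b_k,\rho\}+\frac{r_k}2(b_k-\rho)_+^2.\tag{10}$$

As $F_k$ is bounded below and $r_{k+1}\ge r_k$, there is a constant $C$ such that

$$b_{k+1}\le\frac{a_{k+1}}{r_k}\le(b_k-\rho)_++\frac C{\sqrt{r_k}}.$$

Once $C/\sqrt{r_k}\le\rho/2$, the sequence $b_k$ decreases by at least $\rho/2$ per step until it enters $[0,\rho]$, and it then stays there. From that point on, $b_{k+1}\le a_{k+1}/r_k\le C/\sqrt{r_k}$. Hence $b_k\to0$ and $\|u_k\|\le b_k+a_{k+1}/r_k\to0$. Now (10) gives $\limsup F_k\le J^\star+\epsilon^\star$, and Lemma 1 applies.

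(c) Normalize (P). Summing (6) gives

$$a_k^2\le a_0^2+2\sum_{j<k}r_j(\epsilon_j+J^\star-F_j).\tag{11}$$

Since $F_j$ is bounded below, $a_k^2$ and $a_{k+1}^2$ are $O(S_k)=O(r_k)$. Consequently $u_k\to0$, and $F_k$ is bounded above by (6). Lemma 1 yields $\liminf F_k\ge J^\star$. Because $S_k\to\infty$, the bound (11) improves to $a_k^2\le(2\epsilon^\star+o(1))S_{k-1}$. Inserting this in (6), we obtain

$$\limsup F_k\le J^\star+\epsilon^\star+(\kappa-1)\epsilon^\star.$$

Lemma 1 completes the proof. □

*Remark 2* Under the assumptions of [15], the set $\operatorname{dom}\Phi^*$ consists of nonnegative random variables of norm at most $K$. Thus $D^2\le2K^2$, and part (a) contains [15, Th. 1].

### 4.2 Necessity of the Growth Conditions.

In this subsection, $\Phi$ satisfies Assumption 3, $\{r_k\}$ is nondecreasing, and $\lambda_0$ is arbitrary. A *scalar problem* is an instance of (P) with this $\Phi$, with $\mathcal X=\mathbb R$ and $\mathcal X_{\rm ad}=[0,2]$, that satisfies Assumptions 1–4. We define $g$ and $G$ on $[0,2]$ and extend them by their endpoint values.

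**Proposition 1** *Suppose that $r_k\uparrow r^\star<\infty$.*

*(a) If $\Phi$ is not affine on some segment in its domain, then some scalar problem has an exact run with a nonoptimal accumulation point.*

*(b) Let $0<D<\infty$ and $\epsilon_k\to\epsilon^\star<\infty$. For every $c$ with $0<c<\epsilon^\star+D^2/(2r^\star)$, some scalar problem has a run with an accumulation point $x^\star$ such that $J(x^\star)=J^\star+c$.*

*Proof* Let $Y\in\mathcal Y$, $\|e\|=1$ and $0<h\le T$. Suppose that $\phi(t):=\Phi(Y+te)$ is finite, and hence continuous, on $[0,T]$. Set

$$\mu:=\phi(T)-\phi(T-h)-\phi(h)+\phi(0).$$

We show that every error $c$ with $0<c<\epsilon^\star+\mu-r^\star h^2/2$ occurs. Define

$$G(x)=Y+T(x-1)_+e,\qquad g(x)=c\min\{x,1\}-\Phi(G(x)).$$

Then $J^\star=J(0)=0$ and $J=c$ on $[1,2]$. Each point of $(0,1]$ has a larger value of $L$ than $x=0$. At step $k$, choose a minimizer of $L(\cdot,\lambda_k,r_k)$ over $[1,2]$ if it satisfies step 1. Otherwise choose $x_{k+1}=0$, which is then an exact minimizer.

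Suppose that $x_{k+1}=0$ for all large $k$. By (8), $L(0,\lambda_k,r_k)\ge-\Delta_k$ and $\Delta_k\to0$. The Fenchel–Young inequality at $Y+he$ gives $h\langle\lambda_k,e\rangle\le\phi(h)-\phi(0)+\Delta_k$. Taking $u=he$ in (1), we find that

$$L(2,\lambda_k,r_k)\le c-\mu+\Delta_k+\frac{r^\star h^2}2<L(0,\lambda_k,r_k)+\epsilon_k$$

for large $k$. This contradicts the selection rule. The run therefore accumulates in $[1,2]$.

For (a), choose a segment on which $\phi$ is not affine and take $\epsilon_k=0$. As $h\downarrow0$, the ratio $\mu/h$ tends to $\phi_-'(T)-\phi_+'(0)\in(0,\infty]$. So $\mu>r^\star h^2/2$ for small $h$.

For (b), note that $\Phi$ is finite. Choose $\theta_1,\theta_2\in\operatorname{dom}\Phi^*$ with $d:=\|\theta_2-\theta_1\|$ close to $D$. Set $e=(\theta_2-\theta_1)/d$, $h=d/r^\star$ and $Y=-Te/2$. We have $\Phi(te)\ge t\langle\theta_i,e\rangle-\Phi^*(\theta_i)$ for $i=1,2$. Hence the limiting slopes of $t\mapsto\Phi(te)$ at $+\infty$ and $-\infty$ differ by at least $d$. It follows that $\liminf_{T\to\infty}\mu\ge hd$, and $hd-r^\star h^2/2=d^2/(2r^\star)$. □

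We now turn to domains that are not open. The next lemma provides short vectors outside the domain that can drive the multipliers to a prescribed size.

**Lemma 2** *Suppose that $\Phi(0)=0$ and $0\notin\operatorname{int}\operatorname{dom}\Phi$. For every $\eta>0$ and all sufficiently large $t$, there exist $\theta\in\mathcal Y$ and $Y\notin\operatorname{dom}\Phi$ with*

$$\Phi^*(\theta)\le\eta,\qquad\|\theta\|\le5t,\qquad\|Y\|\le\eta/t,\qquad\langle\theta,Y\rangle\ge3\eta.$$

*Proof* We have $\inf\Phi^*=-\Phi(0)=0$. Fix $\theta_1$ with $\Phi^*(\theta_1)<\eta$, and let $t>\|\theta_1\|$.

If $\operatorname{dom}\Phi$ has nonempty interior, there is a unit vector $e$ with $\langle e,Z\rangle\le0$ for all $Z\in\operatorname{dom}\Phi$. Then $\theta=\theta_1+4te$ satisfies $\Phi^*(\theta)\le\Phi^*(\theta_1)$, and we take $Y=(\eta/t)e$.

Now suppose that the interior is empty. Then the convex set $\{\Phi^*\le\eta\}$ is unbounded. Otherwise, convexity along rays from $\theta_1$ would give $\Phi^*\ge\alpha\|\cdot\|-\beta$ with $\alpha>0$, and then $\Phi\le\beta$ on the ball of radius $\alpha$. The set thus contains some $\theta$ with $\|\theta\|=4t$. The vector $7\eta\theta/(32t^2)$ satisfies the last two inequalities strictly. Since the complement of $\operatorname{dom}\Phi$ is dense, a small perturbation of this vector is the required $Y$. □

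**Proposition 2** *If $\operatorname{dom}\Phi$ is not open and $\kappa=\infty$, then some scalar problem has an exact run with an accumulation point $x^\star$ such that $J(x^\star)\ge J^\star+1$.*

*Proof* Choose $\bar Y\in\operatorname{dom}\Phi\setminus\operatorname{int}\operatorname{dom}\Phi$ and $\theta_0$ with $\Phi(\bar Y)+\Phi^*(\theta_0)-\langle\theta_0,\bar Y\rangle\le1$. By (9) with $c_0=\Phi(\bar Y)$, we may assume that

$$\Phi(0)=0,\qquad\Phi\ge-1,\qquad0\notin\operatorname{int}\operatorname{dom}\Phi.$$

In particular, $\Phi^*\ge0$. The idea is to let infeasible points near the solution inflate the multipliers until a distant nonoptimal point solves the subproblem.

*Step 1: A family of scalar problems.* Consider families $Y_n\notin\operatorname{dom}\Phi$, $\delta_n>0$ and $W_i\in\mathcal Y$, indexed by $n,i\ge1$. Each family is either finite or tends to zero. Put $Y_0=0$ and $\delta_0=0$, and let $\mathcal C$ be the union of the segments $[0,Y_n]$ and $[0,W_i]$.

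List all the $Y_n$ with $n\ge1$ and all the $W_i$ as a null sequence $Z_1,Z_2,\dots$, padding with zeros if necessary. On $[2^{-j},2^{1-j}]$, let $G$ move linearly from $0$ to $Z_j$ at the midpoint and back to $0$. Set $G(0)=0$ and $G(x)=G(x-1)$ on $[1,2]$. Then $G$ is continuous and $G([1,2])=\mathcal C$.

Let $\xi_n\in(0,1)$ be the midpoint assigned to $Y_n$. Set $g(0)=0$, $g(\xi_n)=-\delta_n$, and $g=2$ at all other points. This function is lower semicontinuous. We have $J(0)=0$, $J(\xi_n)=\infty$, and $J\ge1$ elsewhere, so $J^\star=0$.

The pairs $(g(x),G(x))$ are the *regular options* $(-\delta_n,Y_n)$ with $n\ge0$ and the *costly options* $(2,Z)$ with $Z\in\mathcal C$. The *value* of an option $(\gamma,Z)$ at step $k$ is $\gamma+\widehat\Phi(Z,\lambda_k,r_k)$. An exact run selects an option of least value at each step. Both sets of options are compact, so each contains an option of least value. We always realize a costly option by a point of $[1,2]$.

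*Step 2: Bounded penalties.* Suppose that $r_k\le r^\star<\infty$. Use a single $Y_1\notin\operatorname{dom}\Phi$, with $W_1=-Y_1$ and $\delta_1=3+r^\star\|Y_1\|^2$. Taking $u=\pm Y_1$ in (1) shows that the values of $(-\delta_1,Y_1)$ and $(2,W_1)$ sum to at most $-1$. If an exact run selected $(0,0)$ at all large steps, the value of that option would tend to zero by (8), so it would eventually not be least. Hence the run accumulates at $\xi_1$ or in $[1,2]$. From now on, we assume that $r_k\uparrow\infty$.

*Step 3: The regular options.* Let $\delta_n=2^{-n}$ and $\eta_n=\delta_n/8$ for $n\ge1$. We choose the $Y_n$ inductively. Given $Y_1,\dots,Y_{n-1}\notin\operatorname{dom}\Phi$, choose $m_n\ge n$ such that

$$\widehat\Phi(Y_j,0,r_{m_n}/2)>n+1\qquad\text{for }1\le j<n.\tag{12}$$

Since $\kappa=\infty$, there are arbitrarily large $k_n>m_n$ for which $t_n:=\sqrt{nr_{k_n}}$ satisfies

$$\Sigma_n:=\sum_{k=m_n}^{k_n-1}r_k>\frac{18t_n^2}{\eta_n}.\tag{13}$$

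Choose one so large that $t_n\ge t_{n-1}$ (with $t_0=0$) and Lemma 2 applies to $(\eta_n,t_n)$. Let $\theta_n$ and $Y_n$ be the resulting vectors. Then $\|Y_i\|\le\eta_n/t_n$ for all $i\ge n$, and $Y_n\to0$.

A *regular run* starts at any step from any multiplier, and always selects a regular option of least value, ignoring the costly ones. We claim that

$$\sup_k\frac{a_k^2}{r_k}=\infty\quad\text{for every regular run.}\tag{14}$$

Suppose not. Take $n\ge1$ larger than both the supremum and the starting index. Then $a_k\le t_n$ for $m_n\le k\le k_n$. We show that option $n$ is selected at every step $k$ with $m_n\le k<k_n$.

First let $1\le j<n$. The inequality $\langle\lambda,u\rangle\ge-\|\lambda\|^2/r-r\|u\|^2/4$ and (12) give

$$-\delta_j+\widehat\Phi(Y_j,\lambda_k,r_k)\ge-1+\widehat\Phi(Y_j,0,r_k/2)-\frac{a_k^2}{r_k}>0.$$

The value of option $0$ is at most $0$, so option $j$ is not selected.

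Next suppose that option $i$ is selected, where $i=0$ or $i>n$. We have $\|Y_n-Y_i\|\le2\eta_n/t_n$, $a_{k+1}\le t_n$ and $r_k\le t_n^2$. Hence (3) gives

$$\widehat\Phi(Y_n,\lambda_k,r_k)-\widehat\Phi(Y_i,\lambda_k,r_k)\le2\eta_n+2\eta_n^2<4\eta_n\le\delta_n-\delta_i.$$

So option $n$ has a strictly smaller value than option $i$, which is impossible.

We may therefore apply (7) to $f=\Phi^*-\langle\cdot,Y_n\rangle$ on these steps. We have $f(\lambda_{k_n})\ge-\eta_n$, $f(\theta_n)\le-2\eta_n$ and $\|\theta_n-\lambda_{m_n}\|\le6t_n$. Thus $\eta_n\le18t_n^2/\Sigma_n$, contrary to (13). This proves (14).

*Step 4: Short costly options eventually win.* Consider a regular run, and let $v_k\le0$ be the value selected at step $k$. By (14), there are infinitely many $k$ at which $a_{k+1}^2/r_{k+1}$ exceeds all earlier ratios, and these record ratios tend to infinity. At such $k$, we have $a_{k+1}\ge a_k$ because $r_{k+1}\ge r_k$. Since $F_k\ge-2$, identity (4) gives

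$$v_k\ge-2\qquad\text{and}\qquad a_k^2\ge a_{k+1}^2-4r_k.$$

Hence $a_k^2/r_k\to\infty$ along these steps. Put $W=-8\lambda_k/a_k^2$ and take $u=W$ in (1). Whenever $a_k^2\ge8r_k$, this yields

$$2+\widehat\Phi(W,\lambda_k,r_k)\le-6+\frac{32r_k}{a_k^2}\le-2\le v_k.\tag{15}$$

Moreover, $\|W\|=8/a_k$ tends to zero along these steps.

*Step 5: The exact run.* We construct the $W_i$ and the run together. Let $\mathcal C_i$ be the union of all segments $[0,Y_n]$ and of $[0,W_1],\dots,[0,W_i]$. Suppose that steps $0,\dots,N-1$ have been fixed, that they are exact when the costly options come from $\mathcal C_i$, and that $i$ of them are costly. The induction starts with $i=N=0$.

By continuity, there is $\rho\in(0,1/(i+1))$ such that, at each of these $N$ steps, every option $(2,Z)$ with $\|Z\|\le\rho$ has a larger value than $(0,0)$. Continue from step $N$ with a regular run. Step 4 provides $k\ge N$ and a vector $W_{i+1}$ with $\|W_{i+1}\|\le\rho$ that satisfies (15). By the choice of $\rho$, the first $N$ steps remain exact for $\mathcal C_{i+1}$.

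Let $k'\in[N,k]$ be the first step at which some costly option from $\mathcal C_{i+1}$ has value at most $v_{k'}$. Keep the regular run before $k'$, and at step $k'$ select a best costly option from $\mathcal C_{i+1}$. Steps $0,\dots,k'$ are then exact for $\mathcal C_{i+1}$, and $i+1$ of them are costly. This completes the induction.

We have $W_i\to0$, so Step 1 defines a scalar problem. Each step of the infinite run is exact for all sufficiently large $\mathcal C_i$, and hence for their union $\mathcal C$. The run visits $[1,2]$ infinitely often, and $J\ge1$ there. □

We can now prove the main result.

**Theorem 2** *Let $\Phi$ satisfy Assumption 3 and not be an affine function on $\mathcal Y$. Fix $\lambda_0\in\mathcal Y$ and a nondecreasing sequence $\{r_k\}\subset(0,\infty)$. The following are equivalent.*

*(i) For all $\mathcal X$, $\mathcal X_{\rm ad}$, $g$ and $G$ satisfying Assumptions 1, 2 and 4, every weak accumulation point of every run with $\epsilon_k\to0$ solves (P).*

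*(ii) For every scalar problem, every accumulation point of every exact run solves (P).*

*(iii) Either $\kappa<\infty$, or $\operatorname{dom}\Phi$ is open and $r_k\to\infty$.*

*Proof* Theorem 1(b,c) shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails, so that $\kappa=\infty$. If $\operatorname{dom}\Phi$ is not open, Proposition 2 contradicts (ii). If it is open, then $\{r_k\}$ is bounded, and Proposition 1(a) contradicts (ii), provided that $\Phi$ is not affine on some segment in its domain.

Assume instead that $\Phi$ is affine on every such segment. A subgradient at a point of the open domain defines a continuous affine minorant that is exact at that point. The difference is nonnegative, is affine on the domain, and vanishes at an interior point, so it vanishes on the whole domain. Lower semicontinuity then makes the domain closed. It is therefore all of $\mathcal Y$, and $\Phi$ is affine, contrary to the hypothesis. □

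## 5 Applications of Algorithm 1.

### 5.1 Convex Risk Measures.

Call $\mathcal R$ a *convex risk measure* if it satisfies Assumption 3, is monotone, has $\mathcal R(0)<\infty$, and satisfies $\mathcal R(X+t)=\mathcal R(X)+t$ for $t\in\mathbb R$.

**Corollary 1** *Let $\Phi=\mathcal R$ be a non-affine convex risk measure and let $\{r_k\}$ be nondecreasing. If $\mathcal R$ is finite on $\mathcal Y$, then statement (i) of Theorem 2 holds if and only if $r_k\to\infty$. Otherwise, it holds if and only if $\kappa<\infty$.*

*Proof* The domain of $\mathcal R$ contains all bounded random variables, so it is dense. A dense open convex set is the whole space. Hence the domain is open exactly when $\mathcal R$ is finite. Since $\kappa<\infty$ implies $r_k\to\infty$, Theorem 2 gives the claim. □

The average value-at-risk belongs to the first class. On an atomless probability space, the second class contains the entropic risk $\log\mathbb E[e^X]$, the essential supremum, and the mean-plus-semideviation of finite order greater than two. The mean-variance functional is in general neither monotone nor homogeneous. It is finite, however, so Theorem 1(b) applies to it.

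### 5.2 Almost Sure Constraints.

Let $\Phi$ be the indicator function of $\{X\le0\text{ a.s.}\}$, the example raised in [15, Sect. 8]. Its domain is not open, so the condition in Theorem 2 is $\kappa<\infty$. We give two explicit examples with a single scenario, so that $\mathcal Y=\mathbb R$. In this case,

$$L(x,\lambda,r)=g(x)+\frac{(\lambda+rG(x))_+^2-\lambda^2}{2r},\qquad\lambda_{k+1}=(\lambda_k+r_kG(x_{k+1}))_+.$$

Both examples use $\mathcal X_{\rm ad}=[-2,1]$ and $G(x)=x^{2m}(x+1)$ for an integer $m\ge1$. The feasible set is $[-2,-1]\cup\{0\}$. The first example shows that the factor $\kappa$ in Theorem 1(c) cannot be reduced.

**Proposition 3** *Let $\kappa<\infty$, $\epsilon_k\equiv\epsilon>0$, $\lambda_0=0$ and $0<c<\kappa\epsilon$. For $m=1$ and $g(x)=c\min\{1,(-x)_+\}$, some run accumulates at $x^\star=-2$, where $J(x^\star)=J^\star+c$.*

*Proof* We have $J^\star=0$. For $\lambda\ge0$, the infimum of $L(\cdot,\lambda,r)$ is $\min\{0,L(-2,\lambda,r)\}$. Choose $x_{k+1}=-2$ whenever $L(-2,\lambda_k,r_k)\le\epsilon$. Otherwise choose $x_{k+1}\in[0,1]$ with $L(x_{k+1},\lambda_k,r_k)=\epsilon$. This is possible once $2r_k\ge\epsilon$; before that, choose $0$.

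If $-2$ were chosen only finitely often, then $\lambda_k^2=2\epsilon S_{k-1}+O(1)$, and so $\lambda_k/r_k\to0$. For large $k$, we would then have $L(-2,\lambda_k,r_k)=c-\lambda_k^2/(2r_k)$. Its lower limit is $c-(\kappa-1)\epsilon<\epsilon$, which contradicts the selection rule. □

The second example shows that slow growth fails even for polynomial data.

**Proposition 4** *Let $g(x)=-x$, so that $x=0$ is the unique solution. If $\{r_k\}$ is nondecreasing and $\liminf r_k/k^{4m-2}=0$, then every exact run visits $[-2,-1]$ infinitely often.*

*Proof* For $k\ge1$, we have $\lambda_k\ge0$, and $L(x,\lambda_k,r_k)>0=L(0,\lambda_k,r_k)$ for $x\in(-1,0)$. If the claim fails, then $x_{k+1}\in[0,1]$ for all large $k$. We consider only such $k$.

If $x_{k+1}<1$, the first-order condition gives

$$1\le\lambda_{k+1}G'(x_{k+1})\le(4m+1)\lambda_{k+1}x_{k+1}^{2m-1}.$$

With $\sigma:=2m/(2m-1)\in(1,2]$, it follows in all cases that

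$$\lambda_{k+1}-\lambda_k=r_kG(x_{k+1})\ge r_k\min\{1,((4m+1)\lambda_{k+1})^{-\sigma}\}.\tag{16}$$

In particular, $\lambda_k$ increases to infinity.

Comparing $x_{k+1}$ with $x=-2$ gives $\lambda_{k+1}^2\le6r_k+(\lambda_k-4^mr_k)_+^2$. If $\lambda_k>4^mr_k$, this inequality and $\lambda_{k+1}\ge\lambda_k$ imply $4^m\lambda_k\le6$, which is false for large $k$. Hence $\lambda_{k+1}^2\le6r_k$ eventually.

Now (16) gives $\lambda_{k+1}-\lambda_k\ge c_1\lambda_{k+1}^{2-\sigma}$ for some $c_1>0$. By concavity, $\lambda_{k+1}^{\sigma-1}-\lambda_k^{\sigma-1}\ge(\sigma-1)c_1$. Thus $\lambda_k\ge c_2k^{2m-1}$ for large $k$, with $c_2>0$. Then $6r_k\ge c_2^2k^{4m-2}$, contrary to the hypothesis. □

For instance, with $r_k=k+1$ and exact global subproblem solutions, the method fails on the problem of minimizing $-x$ over $[-2,1]$ subject to $x^2(x+1)\le0$.

### 5.3 Semialgebraic Problems.

Call (P) *semialgebraic* if $\mathcal X=\mathbb R^n$, $\Omega$ is finite, and $\mathcal X_{\rm ad}$, the graphs of $g$ and $G$, and the epigraph of $\Phi$ are semialgebraic sets. We use the value function

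$$p(u):=\inf_{x\in\mathcal X_{\rm ad}}\{g(x)+\Phi(G(x)-u)\}.$$

**Theorem 3** *Let $\{r_k\}$ be nondecreasing, and consider exact runs on problems that satisfy Assumptions 1–4.*

*(a) Suppose that $p(u)\ge J^\star-M\|u\|^\alpha$ near $u=0$, for some $M>0$ and $\alpha\in(0,1]$. If $r_k/k^{2/\alpha}\to\infty$, then $\{x_k\}$ is bounded and all its weak accumulation points solve (P).*

*(b) All accumulation points are optimal for all semialgebraic problems if and only if $r_k/k^q\to\infty$ for every $q>0$.*

*Proof* (a) Normalization adds a linear term to $p$ and makes it bounded below. After enlarging $M$, the lower bound on $p$ therefore holds on all of $\mathcal Y$. From (6) and $F_k\ge p(u_k)$, we obtain

$$a_{k+1}^2-a_k^2\le2Mr_k^{1-\alpha}(a_k+a_{k+1})^\alpha.$$

If $a_{k+1}>a_k$, then

$$a_{k+1}^{2-\alpha}-a_k^{2-\alpha}\le a_{k+1}^{-\alpha}(a_{k+1}^2-a_k^2)\le4Mr_k^{1-\alpha}.$$

The resulting bound on $a_{k+1}^{2-\alpha}-a_k^{2-\alpha}$ is trivial if $a_{k+1}\le a_k$. Summing and using the monotonicity of $r_k$ gives

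$$\frac{\max\{a_k,a_{k+1}\}^2}{r_k}\le C\Big(\frac{(k+1)^2}{r_k^\alpha}\Big)^{1/(2-\alpha)}\to0.$$

Hence $u_k\to0$, and (6) gives $\limsup F_k\le J^\star$. Lemma 1 applies.

(b) Suppose that $r_k/k^q\not\to\infty$ for some $q$. Then Proposition 4 with $4m-2>q$ provides a semialgebraic problem on which the method fails.

Conversely, normalize a semialgebraic problem and set $\omega(t):=J^\star-\inf_{\|u\|\le t}p(u)\ge0$. This function is semialgebraic by the Tarski–Seidenberg theorem. By Lemma 1, it tends to zero as $t\downarrow0$. A semialgebraic function on $(0,1)$ either vanishes near zero or is asymptotic there to $ct^\beta$, with $c\ne0$ and $\beta$ rational [9]. Thus $\omega(t)=O(t^\alpha)$ for some $\alpha\in(0,1]$, and part (a) applies. □

## 6 Conclusions and Outlook.

Monotonicity and positive homogeneity can be removed from the convergence theorem of Kouri and Surowiec, given Assumption 4 and nondecreasing penalties. Finiteness can be weakened to openness of the domain with no further condition on the growth of the penalties. For every other closed convex functional, the guarantee holds exactly when $r_0+\dots+r_k=O(r_k)$.

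Several questions remain open. The necessity in Theorem 2 is a worst-case statement over the data allowed by Assumption 2, and the problem in Proposition 2 has a discontinuous $g$. For a particular risk measure, slower growth may suffice under stronger hypotheses, such as uniformly bounded random costs. The example in Proposition 4 has Hölder exponent $\alpha=1/(2m)$. For these $\alpha$, the critical polynomial growth rate therefore has exponent between $2/\alpha-2$ and $2/\alpha$, and we have not determined it. Finally, our analysis concerns approximate global subproblem solutions and does not extend the stationarity result [15, Th. 3].
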